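# Minimum Spanning Trees under Differential Privacy without a Curator

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the release of an almost minimum spanning tree when the topology is public, one individual can change every edge weight by one, and nobody is trusted with all the weights. The $m\ge 2n$ edges of a simple $n$-vertex graph are split among $M$ parties, $2\le M\le m$. The parties share no secret and communicate on a public board, whose whole content must be $(\epsilon,\delta)$-differentially private, with $\epsilon\le1$. For $0<\delta\le\epsilon/m$, we show that the optimal worst-case error with $r$ rounds is
$$n^{3/2}\min\{M,m/n\}^{1/(2r)}/\epsilon,$$
up to factors polylogarithmic in $n/\delta$. For $\delta=0$ and unrestricted interaction, it is $n(n+M)/\epsilon$ up to logarithmic factors. With one party per edge, interaction thus recovers nearly the accuracy of a curator under approximate privacy, but gains at most a logarithmic factor under pure privacy. If each edge is instead known to both of its endpoints, a single round matches a curator up to logarithmic factors. We finally derive the corresponding trade-off for single-linkage clustering.

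**Keywords:** Differential Privacy · Minimum Spanning Tree · Round Complexity · Clustering

## 1 Introduction

Many networks have a public topology and sensitive edge weights. Sealfon [18] initiated their study under differential privacy, and released a minimum spanning tree (MST) by publishing a noisy copy of every weight. Pinot, Yger, Gouy-Pailler and Atif [17] observed that one individual often contributes to many edges, and proposed to compare weight functions in the $\ell_\infty$ metric. In their setting, the error of Sealfon's method is $O(nm\log n/\epsilon)$. Their iterative algorithm PAMST reduces it to $O(n^2\log n/\epsilon)$, which Hladík and Tětek [9] proved optimal under pure privacy. Under approximate privacy, Pagh *et al.* [16] showed that the optimal error is $n^{3/2}/\epsilon$ up to logarithmic factors.

These improvements rely on a curator. Noise can be added to a weight by whoever measured it, whereas a step of PAMST compares the exact weights of a whole cut. The algorithm of [16] perturbs each weight separately, but its noisy weights must remain secret. Pinot *et al.* argue in favor of iterative methods, and propose distributed MST computation [12] as future work. This suggests two questions. Does the advantage of iterative methods survive when the weights stay with their owners and every message is public? If so, how many iterations does it take?

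Privacy for data split by attributes has been studied for two parties by McGregor *et al.* [14], who related it to information cost, and recently for linear regression [2]. Asi *et al.* [1] study private selection from noisy sums over individuals, which is a different model. Without privacy, Braverman and Oshman [4] established a trade-off of the form $nM^{1/r}$ between rounds and communication for multi-party set disjointness. Their work is the closest precedent for our lower bound. It does not apply directly, since a private protocol may send arbitrarily long messages. To our knowledge, earlier lower bounds for private spanning trees [9,10,16,18] all hold for a curator, and hence do not depend on the number of rounds.

**Contributions:** We take $\epsilon\le1$ throughout, and privacy is information-theoretic. Our main contribution is the trade-off between rounds and accuracy, which we determine up to logarithmic factors when $0<\delta\le\epsilon/m$. Let $\mu=\min\{M,m/(n-1)\}$.

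- On every graph and for every partition of its edges, $r$ rounds suffice for error $\tilde O(n^{3/2}\mu^{1/(2r)}/\epsilon)$ (Theorem 3).
- A matching lower bound holds in the worst case. With one party per edge, it holds on every large connected regular graph of degree at least 240 (Theorem 4 and Corollary 1).
- Under pure privacy and with unrestricted interaction, the optimal worst-case error is $\tilde\Theta(n(n+M)/\epsilon)$ (Theorems 5 and 6).
- If both endpoints of each edge know its weight, one round suffices for error $\tilde O(n^{3/2}/\epsilon)$, or $\tilde O(n^2/\epsilon)$ under pure privacy (Theorem 7).

Section 5 extends the first two results to single-linkage clustering.

## 2 Background on differential privacy

Two weight functions $w,w':E\to\mathbb R$ are *close*, written $w\sim w'$, if $|w(e)-w'(e)|\le 1$ for every edge $e$.

**Definition 1 ([8,17]).** *A randomized algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if, for all $w\sim w'$ and every event $B$,*
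$$\mathbb P[\mathcal A(w)\in B]\le e^\epsilon\,\mathbb P[\mathcal A(w')\in B]+\delta .$$
*When $\delta=0$, we call it $\epsilon$-differentially private, and the privacy is said to be pure.*

We use the Laplace and Exponential mechanisms in the following form.

**Theorem 1 ([7,8,15]).** *Let $\lambda>0$.*

1. *If $Y$ is a standard Laplace variable, publishing $w(e)+\lambda Y$ is $(1/\lambda)$-differentially private.*
2. *Suppose that each score $u(w,x)$ changes by at most one between close inputs. Drawing $x$ with probability proportional to $\exp(-u(w,x)/\lambda)$ is $(2/\lambda)$-differentially private.*
3. *Let $\mathsf E_x$ be independent standard exponential variables. Sorting the values $u(w,x)+\lambda\ln \mathsf E_x$ increasingly amounts to making successive such draws without replacement.*

**Theorem 2 (Composition [5,8]).** *The adaptive composition of $\epsilon_i$-differentially private mechanisms is $(\sum_i\epsilon_i)$-differentially private. For every $\delta\in(0,1)$, it is also $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differentially private, where $\rho=\frac12\sum_i\epsilon_i^2$.*

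Both $|Y|$ and $|\ln\mathsf E|$ exceed $x$ with probability at most $2e^{-x}$. The maximum $Z$ of $N$ such variables therefore satisfies
$$\mathbb P[Z>x]\le 2Ne^{-x},\qquad \mathbb E[Z]\le \ln(2N)+1. \tag{1}$$

## 3 Differential privacy on graphs without a curator

### 3.1 Notations

The topology $\mathcal G=(V,E)$ is simple and connected, with $n\ge2$ vertices and $m$ edges. We denote by $\mathcal T^*$ an MST for $w$. The *error* of an algorithm returning a spanning tree $\mathcal T$ is
$$\sup_w\ \mathbb E[w(\mathcal T)-w(\mathcal T^*)].$$
An edge *leaves* $S\subset V$ if exactly one of its endpoints lies in $S$, and $c(S)$ is the smallest weight of such an edge. We always assume $0<\epsilon\le1$ and $\delta<1$. The notations $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $n/\delta$, or in $n$ when $\delta=0$.

### 3.2 Motivating example

*Example 1.* In the migration study of [17], the weight of a road is the number of individuals who traveled along it, and an analyst holds all the itineraries. Suppose instead that each road is monitored by one of several agencies. Each agency knows its own counts, and may disclose nothing that endangers a traveler. A traveler appears in the counts of many agencies, so their privacy losses accumulate. Publishing every count requires a large noise. The agencies would rather publish only the few counts that matter, but they have to interact to find out which ones those are.

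### 3.3 The privacy setting

**Definition 2.** *The edges are publicly partitioned into sets $E_1,\dots,E_M$, possibly empty, with $M\le m$. Party $i$ knows the weights of $E_i$ and has its own independent coins. An $r$-round protocol starts by writing public coins on a board. In each round, all parties simultaneously write a message computed from their weights, their coins and the board. The output is a function of the final content of the board, called the transcript. The protocol is $(\epsilon,\delta)$-differentially private if its transcript is.*

Messages have arbitrary length, and parties have unlimited computing power. There is no secret channel and no shared secret key. The lower bounds below do not concern computational privacy, under which a curator can be simulated by cryptography.

Given the inputs and the board, the coins of distinct parties remain independent, because each message constrains only the coins of its author. This gives the standard *product property* [3]. Conditionally on the inputs and the board, the messages of the next round are independent, and the law of each depends only on the board and its author's input. In particular, the probability of a transcript is a product with one factor per party.

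We only use this property when each party has at most two possible inputs. We write sums over messages. For continuous messages, they stand for integrals of densities with respect to the sum of the two possible laws.

## 4 Private Minimum Spanning Tree

### 4.1 A protocol and bounds on the rounds/accuracy trade-off

Algorithm 1 combines the noise of Pagh *et al.* [16] with the sampling technique of Clarkson [6] and of Karger, Klein and Tarjan [11]. The parties speak in groups of geometrically increasing size, and each party withholds the edges that the board already shows to be useless. For a set $B$ of edges, $\mathrm{MSF}(B)$ denotes its minimum spanning forest for the noisy weights $\tilde w$. These weights are almost surely distinct.

---

**Algorithm 1** Private spanning tree in $r$ rounds

**Require:** A topology $\mathcal G$, a partition $E_1,\dots,E_M$, parameters $r$, $\epsilon$ and $\delta>0$.

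**Ensure:** A spanning tree and its noisy weights.

1. Set $\mu=\min\{M,m/(n-1)\}$, $s=\mu^{1/r}$, $K=\lceil\ln(3r/\delta)\rceil$ and $\lambda=7K\sqrt{rns}/\epsilon$.
2. The owner of each edge $e$ secretly computes $\tilde w(e)=w(e)+\lambda\ln\mathsf E_e$.
3. Draw public independent $U_1,\dots,U_M$, uniform in $[0,1]$. Set $A_0=\emptyset$, $F_0=\emptyset$, and $A_t=\{i:U_i\le s^{t-r}\}$ for $1\le t\le r$.
4. **For** $t=1,\dots,r$: each party $i\in A_t\setminus A_{t-1}$ publishes the edges of $\mathrm{MSF}(F_{t-1}\cup E_i)\cap E_i$ with their noisy weights. Let $F_t$ be the set of edges published so far.
5. **Return** $\mathrm{MSF}(F_r)$.

---

**Theorem 3.** *For every topology, partition, $r\ge1$ and $\delta>0$, Algorithm 1 is $(\epsilon,\delta)$-differentially private. Its error is at most*
$$\frac{7\sqrt r\,\lceil\ln(3r/\delta)\rceil\,\ln m}{\epsilon}\; n^{3/2}\mu^{1/(2r)} .$$

The proof relies on two lemmas. The first one shows that few edges are published.

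**Lemma 1.** *Fix distinct noisy weights. Algorithm 1 returns $\mathrm{MSF}(E)$. Moreover, with probability at least $1-\delta/3$ over the public coins, $|F_r|\le 3rnsK$.*

*Proof.* An edge of $B$ belongs to $\mathrm{MSF}(B)$ if and only if its endpoints are not connected by lighter edges of $B$. This has two consequences.

- If $B\subset B'$, then $B\cap\mathrm{MSF}(B')\subset\mathrm{MSF}(B)$.
- If $\mathrm{MSF}(B)\subset F\subset B$, then $\mathrm{MSF}(F\cup C)=\mathrm{MSF}(B\cup C)$ for every $C$.

Write $E(A)=\bigcup_{i\in A}E_i$. By induction, the first fact gives $\mathrm{MSF}(E(A_t))\subset F_t\subset E(A_t)$. Since $A_r$ contains every party, the output is $\mathrm{MSF}(E)$.

Let $\nu_i(A)=|\mathrm{MSF}(E(A\cup\{i\}))\cap E_i|$. This number is non-increasing in $A$, and does not depend on whether $i\in A$. By the second fact, a party speaking in round $t$ publishes $\nu_i(A_{t-1})$ edges.

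Fix $t\geq2$, condition on $A_t$, and let $\Phi(A)=\sum_{i\in A_t}\nu_i(A)$. If $B$ contains each element of $A_t$ independently with probability $p$, then
$$p\,\mathbb E[\Phi(B)]=\mathbb E\Big[\sum_{i\in B}\nu_i(B)\Big]=\mathbb E\,|\mathrm{MSF}(E(B))|\le n .$$
The set $A_{t-1}$ is such a sample with $p=1/s$. It can be coupled so as to contain $K$ independent samples with $p=1/(sK)$. By Markov's inequality, each of them has $\Phi>3nsK$ with probability at most $1/3$. Since $\Phi$ is non-increasing, round $t$ publishes more than $3nsK$ edges with probability at most $3^{-K}$.

The first round publishes at most $(n-1)X$ edges, where $X=\sum_{i\in A_1}\min\{1,|E_i|/(n-1)\}$. This is a sum of independent $[0,1]$-valued variables, with mean at most $s^{1-r}\mu=s$. Hence $\mathbb E[e^X]\le e^{2s}$, and
$$\mathbb P[X>3sK]\le\mathbb P[X>2s+K]\le e^{-K}.$$
A union bound concludes, since $re^{-K}\le\delta/3$. ∎

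The silence of a party also reveals information, and may concern far more edges than are published. The second lemma shows that the privacy cost is nevertheless governed by the number of published edges, as in the sparse vector technique [8].

The variables $X_e=\exp(\tilde w(e)/\lambda)$ are independent exponentials with rates $a_e=\exp(-w(e)/\lambda)$. Consider a measurable rule, not depending on $w$, that maps $X$ to an output $o=(R,(X_e)_{e\in R})$ with $R\subset E$. We call it a *censored release* if each attainable output $o$ has thresholds $t_e(o)\ge0$, $e\notin R$, with the following property. Ties aside, a vector that agrees with $o$ on $R$ is mapped to $o$ exactly when $X_e>t_e(o)$ for all $e\notin R$. The rule may depend on public coins.

**Lemma 2.** *Let $L=\ln(3/\delta)$. Suppose that, for every $w$, a censored release satisfies $|R|\le N$ with probability at least $1-\delta/3$. If $\lambda^2\ge 12L(N+L)/\epsilon^2$, then the release, together with its public coins, is $(\epsilon,\delta)$-differentially private.*

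*Proof.* Set $t_e=X_e$ for $e\in R$. Given the coins, the density of an attainable output is
$$p_w(o)=\Big(\prod_{e\in R}a_e\Big)e^{-\Lambda},\qquad \Lambda=\sum_{e\in E}a_et_e .$$
Fix $w'=w+v$ with $\|v\|_\infty\le1$, and let $\varphi(x)=\ln p_{w+xv}(o)$. Since $e^z-1-z\le z^2$ on $[-1,1]$, one has for $|x|\le\lambda$
$$\varphi(0)+x\varphi'(0)-\varphi(x)=\sum_e a_et_e\Big(e^{-xv_e/\lambda}-1+\frac{xv_e}{\lambda}\Big)\le\frac{\Lambda x^2}{\lambda^2}.$$
Let $\alpha=2L/\epsilon$, so that $1\le\alpha\le\lambda$. Taking $x=1$ and $x=-\alpha$, and eliminating $\varphi'(0)$, one gets
$$\varphi(0)-\varphi(1)\le\frac{\varphi(-\alpha)-\varphi(0)}{\alpha}+\frac{(\alpha+1)\Lambda}{\lambda^2}. \tag{2}$$

Now draw the output on input $w$. For any fixed $w''$, Markov's inequality gives $p_{w''}(o)\le e^Lp_w(o)$ except with probability $\delta/3$. We apply this twice.

- The choice $w''=w-\alpha v$ gives $\varphi(-\alpha)-\varphi(0)\le L$.
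- The choice $w''=w+\lambda\ln2$ halves every rate, and gives $2^{-|R|}e^{\Lambda/2}\le e^L$. If also $|R|\le N$, then $\Lambda\le2(N+L)$.

As $\alpha+1\le3L/\epsilon$, inequality (2) shows that, with probability at least $1-\delta$,
$$\ln\frac{p_w(o)}{p_{w'}(o)}\le\frac\epsilon2+\frac{6L(N+L)}{\epsilon\lambda^2}\le\epsilon .$$
This implies $(\epsilon,\delta)$-differential privacy. ∎

*Proof (of Theorem 3).* A party $i$ facing the board $F$ publishes a given set $R_i\subset E_i$ exactly when two conditions hold. First, $R_i\subset\mathrm{MSF}(F\cup R_i)$. Second, every $e\in E_i\setminus R_i$ closes a cycle in this forest and is the heaviest edge of that cycle. The first condition involves published values only. The second one places each withheld value above a threshold computed from published values. By induction on the rounds, the transcript is a censored release.

Lemma 1 allows $N=3rnsK$. Since $L\le K$, one has $12L(N+L)\le48rnsK^2\le\epsilon^2\lambda^2$, and Lemma 2 gives privacy.

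The output $\mathcal T$ satisfies $\tilde w(\mathcal T)\le\tilde w(\mathcal T^*)$. Therefore
$$w(\mathcal T)-w(\mathcal T^*)\le\lambda\sum_{e\in\mathcal T^*}\ln\mathsf E_e-\lambda(n-1)\ln\min_{e\in E}\mathsf E_e .$$
The minimum has the law of $\mathsf E/m$, so the right side has expectation $\lambda(n-1)\ln m$. ∎

### 4.2 A matching lower bound

The lower bound holds whenever the instance contains the following structure. Similar topologies are used for the curator model in [10].

**Definition 3.** *A $(k,d)$-fan consists of a non-empty set $H\subset V$ inducing a connected subgraph, whose complement has $k$ vertices called leaves, and of $d$ edges $e_{j,1},\dots,e_{j,d}$ from each leaf $j$ to $H$. The $d$ edges of a same leaf must belong to distinct parties.*

**Theorem 4.** *There is an absolute constant $c_0>0$ such that the following holds. Suppose that the instance contains a $(k,d)$-fan with $k\ge8000$ and $d\ge2$, and let $\delta\le\epsilon/(kd)$. Then every $r$-round $(\epsilon,\delta)$-differentially private protocol has error at least*
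$$c_0\,\frac{k^{3/2}}{\epsilon}\max\Big\{1,\frac{d^{1/(2r)}}{\sqrt r}\Big\}.$$

We first show that privacy limits what a transcript reveals about independent weights. This is a fingerprinting argument in the spirit of [19], and it does not use the distributed structure.

**Lemma 3.** *Let $\Pi$ be the output of an $(\epsilon,\delta)$-differentially private algorithm. Draw the weights of a set $A$ of edges independently and uniformly in $[0,2\lambda]$, the other weights being fixed. Let $\zeta_e=1$ if $w(e)<\lambda$, and $\zeta_e=-1$ otherwise. If $\epsilon\lambda\ge2$ and $|A|\delta\le\epsilon$, then*
$$\mathbb E\sum_{e\in A}\mathbb E[\zeta_e\mid\Pi]^2\le5\epsilon^2\lambda^2 .$$

*Proof.* Fix $\sigma\in\{-1,1\}^A$. Apply to $w(e)$ the map of $[0,2\lambda]$ that fixes both ends, sends $\lambda+\sigma_e$ to $\lambda$, and is affine on each side of $\lambda+\sigma_e$. No weight moves by more than one. The new weights have density $\prod_e(1+\sigma_e\zeta_e/\lambda)$ with respect to the old ones. Hence the new law of $\Pi$ has density
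$$D_\sigma=\mathbb E\Big[\prod_{e\in A}(1+\sigma_e\zeta_e/\lambda)\ \Big|\ \Pi\Big]$$
with respect to the old one.

Privacy gives $\mathbb E(D_\sigma-e^\epsilon)_+\le\delta$ and $\mathbb E(e^{-\epsilon}-D_\sigma)_+\le\delta$. We can thus write $D_\sigma=1+g_\sigma+h_\sigma$, with $|g_\sigma|\le e^\epsilon-1$ and $\mathbb E|h_\sigma|\le2\delta$.

Let $b_e=\mathbb E[\zeta_e\mid\Pi]$, and take $\sigma$ uniformly at random. Then $\mathbb E_\sigma[\sigma_eD_\sigma]=b_e/\lambda$. By the Cauchy–Schwarz inequality,
$$\|b\|_2^2=\lambda\,\mathbb E_\sigma[\langle\sigma,b\rangle(g_\sigma+h_\sigma)]\le\lambda(e^\epsilon-1)\|b\|_2+\lambda|A|\,\mathbb E_\sigma|h_\sigma| .$$
It follows that $\|b\|_2^2\le\lambda^2(e^\epsilon-1)^2+2\lambda|A|\,\mathbb E_\sigma|h_\sigma|$. Its expectation is at most $3\epsilon^2\lambda^2+4\epsilon\lambda\le5\epsilon^2\lambda^2$. ∎

We next consider a single leaf. In a *bit protocol*, $d$ parties hold bits $y_1,\dots,y_d$, and the other parties hold nothing. For $0<q\le1/2$, let $P_q$ be the following experiment. Each of the $d$ parties is *active* independently with probability $2q$. Active parties get uniform bits, and the others get $0$. The bits are thus independent, and equal to $1$ with probability $q$. Denoting by $A$ the active set and by $\Pi$ the transcript, we define
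$$I(q)=\mathbb E_{P_q}\sum_{i\in A}\mathbb E_{P_q}[2y_i-1\mid\Pi,A]^2 .$$
This is a quadratic version of the conditional information cost of [3]. Finally, let $Q$ be the law of the transcript when all bits are $0$.

The idea of the next lemma is as follows. As long as the board does not rule out a density $q$ of ones, the parties must be discreet enough for that density. They are then too discreet for the next round to rule out a much smaller density.

**Lemma 4.** *Let $s\ge16$ and $q_t=s^{-t}/2$. For every $r$-round bit protocol, there is a set $\mathcal S$ of transcripts with*
$$Q(\mathcal S)\ge1-\frac{96}{s}\sum_{t=0}^{r-1}I(q_t),$$
*such that every $\tau\in\mathcal S$ satisfies $P_{q_r}(\tau)\ge Q(\tau)/2$, and $P_{q_r}(y_i=0\mid\tau)\ge1/3$ for all $i$.*

*Proof.* Let $\tau$ be a board after $t$ rounds, with $Q(\tau)>0$. By the product property, its probability on input $y$ is $Q(\tau)\prod_{i:y_i=1}\rho_i$ for some numbers $\rho_i=\rho_i(\tau)\ge0$. We call $\tau$ *good* if
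$$\frac{P_{q_t}(\tau)}{Q(\tau)}=\prod_i\big(1+q_t(\rho_i-1)\big)\ge\frac12\qquad\text{and}\qquad\max_i q_t\rho_i\le1 .$$
For $t=0$, all $\rho_i$ equal $1$ and every board is good. Let $\mathcal S$ be the set of good boards after $r$ rounds. On $\mathcal S$,
$$P_{q_r}(y_i=0\mid\tau)=\frac{1-q_r}{1-q_r+q_r\rho_i}\ge\frac13 .$$
It remains to bound the $Q$-probability that a good board becomes bad in round $t$.

Write $p=q_{t-1}$ and $q=q_t$, and fix a good board $\tau$ after $t-1$ rounds. Let $u_i(z)$ be the probability that party $i$ now sends $z$ if $y_i=0$. Let $v_i(z)$ be $\rho_i$ times this probability if $y_i=1$. Then $\sum_zv_i(z)=\rho_i$, and the updated ratio is $\rho_i'=v_i(z)/u_i(z)$. Define
$$\Delta_i=\sum_z\frac{(v_i(z)-u_i(z))^2}{v_i(z)+u_i(z)},\qquad\Delta(\tau)=\sum_i\Delta_i .$$

*Step 1: $\Delta$ is small on average.* Under $P_p$, the probability that the board is $\tau$, that $i$ is active and that it sends $z$ equals
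$$Q(\tau)\,p\,(u_i(z)+v_i(z))\prod_{l\ne i}\big(1+p(\rho_l-1)\big).$$
Since $\tau$ is good, the full product is at least $1/2$ and the omitted factor is at most $2$. The displayed product is therefore at least $1/4$. Given the board after round $t$ and an active set containing $i$, the mean of $2y_i-1$ is $(v_i(z)-u_i(z))/(v_i(z)+u_i(z))$. Conditioning on later rounds can only increase its mean square. Hence
$$I(p)\ge\frac p4\sum_{\tau\text{ good}}Q(\tau)\Delta(\tau). \tag{3}$$

*Step 2: the board stays good when $\Delta$ is small.* We work under $Q$, conditionally on $\tau$. The variables $\xi_i=\min\{\rho_i',2\}-1$ are independent and lie in $[-1,1]$. If $v\le2u$, then $(v-u)^2/u\le3(v-u)^2/(v+u)$. If $v>2u$, then $(v-u)^2/(v+u)\ge v/6\ge u/3$. Summing over messages gives
$$\mathbb E[\xi_i^2]\le3\Delta_i,\qquad\sum_{z:\,v_i(z)>2u_i(z)}v_i(z)\le6\Delta_i .$$
The second inequality yields
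$$\mathbb E[\xi_i]=\sum_z\min\{v_i(z),2u_i(z)\}-1\ge\rho_i-1-6\Delta_i,\qquad \mathbb P[q\rho_i'>1]\le6q\Delta_i .$$

Since $\tau$ is good and $\ln(1+x)\le x$, one has $p\sum_i(\rho_i-1)\ge-\ln2$. As $q=p/s$, this gives $q\sum_i(\rho_i-1)\ge-1/16$. Suppose that $q\Delta\le1/24$. Then $q\sum_i\mathbb E[\xi_i]\ge-5/16$. Moreover, $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, so that
$$\ln\prod_i\big(1+q(\rho_i'-1)\big)\ge q\sum_i\xi_i-q^2\sum_i\xi_i^2 .$$
The right side is at least $-11/16>-\ln2$, unless
$$q\sum_i(\xi_i-\mathbb E[\xi_i])<-\frac14\qquad\text{or}\qquad q^2\sum_i\xi_i^2>\frac18 .$$
By the inequalities of Chebyshev and Markov, these events have probabilities at most $48q^2\Delta$ and $24q^2\Delta$. As $q\le1/32$, the new board is bad with probability at most $6q\Delta+72q^2\Delta\le24q\Delta$. The bound $24q\Delta$ is trivially true when $q\Delta>1/24$.

By (3), a good board thus becomes bad in round $t$ with $Q$-probability at most $24q\cdot4I(p)/p=96I(q_{t-1})/s$. Summing over $t$ gives the result. ∎

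We now return to the fan. Give weight $0$ to the edges inside $H$, weights in $[0,W]$ to the edges of the fan, and weight $W$ to all other edges. Root the output tree in $H$. If the parent edge of leaf $j$ is $e_{j,i}$, set $i_j=i$, and otherwise set $i_j=1$. Distinct leaves have distinct parent edges, and $w(\mathcal T^*)\le\sum_j\min_iw(e_{j,i})$. Therefore
$$w(\mathcal T)-w(\mathcal T^*)\ge\sum_{j=1}^k\Big(w(e_{j,i_j})-\min_iw(e_{j,i})\Big), \tag{4}$$
where each $i_j$ is a function of the transcript.

*Proof (of Theorem 4).* We take $W=2\lambda$. An edge is *light* if its weight is below $\lambda$, and *heavy* otherwise. Let $s=(d/16)^{1/r}$.

*Case 1: $s\ge\max\{16,r\}$.* Define $\lambda$ by $\epsilon^2\lambda^2=ks/(1920r)$, so that $\epsilon\lambda\ge2$. Let $q_t=s^{-t}/2$, so that $q_r=8/d$.

Each leaf $j$ independently receives a level $\ell_j$. It equals $r$ with probability $1/2$, and each of $0,\dots,r-1$ with probability $1/(2r)$. Given the levels, each $e_{j,i}$ is active independently with probability $2q_{\ell_j}$. Active edges get uniform weights in $[0,2\lambda]$, and inactive ones get uniform weights in $[\lambda,2\lambda]$.

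For each leaf $j$, we build an $r$-round bit protocol in which the owner of $e_{j,i}$ holds $y_i$.

- The levels of the other leaves are drawn with public coins.
- Each party privately draws the weights of its own fan edges at these other leaves. This is possible because the weights are independent given the levels.
- The owner of $e_{j,i}$ draws its weight uniformly in $[0,\lambda]$ if $y_i=1$, and in $[\lambda,2\lambda]$ if $y_i=0$.
- The parties then run the given protocol.

Under $P_{q_t}$, this reproduces our experiment conditioned on $\ell_j=t$. Let $I_j$, $Q_j$ and $\mathcal S_j$ be the objects of Lemma 4 for this bit protocol.

The quantity $I_j(q_t)$ involves conditional means given the transcript, the levels and the active edges of leaf $j$. By Jensen's inequality, their mean squares can only increase if we also condition on the whole active set and on all inactive weights. Once these are fixed, Lemma 3 applies. Hence
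$$\frac1{2r}\sum_{j=1}^k\sum_{t=0}^{r-1}I_j(q_t)\le5\epsilon^2\lambda^2 .$$
Lemma 4 then gives
$$\frac1k\sum_jQ_j(\mathcal S_j)\ge1-\frac{960\,r\epsilon^2\lambda^2}{ks}=\frac12 . \tag{5}$$

Condition on $\ell_j=r$. By Lemma 4, the edge $e_{j,i_j}$ is heavy with probability at least $Q_j(\mathcal S_j)/6$. On the other hand, some $e_{j,i}$ has weight at most $\lambda/2$, except with probability $(1-4/d)^d\le e^{-4}<1/48$. By (4) and (5), the expected error is at least
$$k\cdot\frac12\cdot\frac\lambda2\Big(\frac1{12}-\frac1{48}\Big)=\frac{k\lambda}{64}.$$
Since $s\ge r$ and $s\ge d^{1/r}/16$, this is the announced bound.

*Case 2: $s<\max\{16,r\}$.* Here $d^{1/r}\le16s\le256r$, so it suffices to prove a bound of order $k^{3/2}/\epsilon$. Define $\lambda$ by $\epsilon^2\lambda^2=k/40$. Keep only two edges per leaf in the fan, and draw their weights independently and uniformly in $[0,2\lambda]$. With $b_e=\mathbb E[\zeta_e\mid\Pi]$, Lemma 3 gives
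$$\mathbb E\sum_e|b_e|\le\sqrt{2k\cdot k/8}=k/2 .$$

At leaf $j$, let $e=e_{j,i_j}$ and let $e'$ be the other edge. Exactly one of them is light with probability $1/2$. Thus
$$\mathbb P[e\text{ heavy},\ e'\text{ light}]=\frac{1-\mathbb E[\zeta_e-\zeta_{e'}]}4\ge\frac{1-\mathbb E\big[|b_{e_{j,1}}|+|b_{e_{j,2}}|\big]}{4},$$
which is at least $1/8$ on average over $j$. The probability that exactly one edge is light and has weight above $7\lambda/8$ is $1/16$. By (4), the expected error is at least $k\lambda/128$.

In both cases, some weight function in the support of the distribution attains the bound. ∎

### 4.3 Pure differential privacy

Algorithm 1 lets most parties remain silent at almost no cost. Under pure privacy this is impossible, whatever the number of rounds.

**Theorem 5.** *Suppose that the instance contains a $(k,d)$-fan with $d\ge2$ and $kd\ge8$, whose $kd$ edges all belong to distinct parties. Then every $\epsilon$-differentially private protocol has error at least $k^2d/(128\epsilon)$.*

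*Proof.* Let $W=\lfloor kd/(8\epsilon)\rfloor\ge kd/(16\epsilon)$. The edge $e_{j,i}$ gets weight $0$ if a bit $y_{j,i}$ equals $1$, and weight $W$ otherwise. Any two such inputs are joined by $W$ steps between close inputs. The probabilities of a transcript $\tau$ on these inputs are thus within a factor $e^{\epsilon W}$ of each other. By the product property, they are proportional to $\prod_{j,i}\rho_{j,i}(\tau)^{y_{j,i}}$ for some positive numbers $\rho_{j,i}(\tau)$. Comparing the inputs that maximize and minimize this product, one gets
$$\sum_{j,i}|\ln\rho_{j,i}(\tau)|\le\epsilon W. \tag{6}$$

Independently for each leaf, set all its bits to $0$ with probability $1/2$. Otherwise, set exactly one uniformly chosen bit to $1$. Let $Q_j$ be the law of the transcript given that all bits of leaf $j$ are $0$, and $P_{j,i}$ its law given that $y_{j,i}=1$. Then $P_{j,i}=\rho_{j,i}Q_j$. Since $\rho\ge1-|\ln\rho|$,
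$$\frac1d\sum_iP_{j,i}(i_j\ne i)\ge1-\frac1d-\frac1d\,\mathbb E_{Q_j}\sum_i|\ln\rho_{j,i}| .$$
Each $Q_j$ is obtained by conditioning on an event of probability $1/2$. Hence (6) gives $\sum_j\mathbb E_{Q_j}\sum_i|\ln\rho_{j,i}|\le2\epsilon W$. By (4), the expected error is at least
$$\frac W2\Big(\frac k2-\frac{2\epsilon W}d\Big)\ge\frac{Wk}8\ge\frac{k^2d}{128\epsilon}.\qquad∎$$

For the upper bound, we need the following extension of [17, Lemma 2].

**Lemma 5.** *Let $e_1,\dots,e_{n-1}$ be edges and $S_1,\dots,S_{n-1}$ be sets of vertices. Suppose that, for each $i$, the edge $e_i$ leaves $S_i$ and none of $e_1,\dots,e_{i-1}$ does. Then these edges form a spanning tree, and $\sum_ic(S_i)\le w(\mathcal T^*)$.*

*Proof.* No $e_i$ closes a cycle with the earlier edges, so they form a spanning tree. Fix $\theta\in\mathbb R$, and suppose that the edges of weight at most $\theta$ form $g$ components on $V$. Add $e_1,e_2,\dots$ to this graph in order. If $c(S_i)>\theta$, then $e_i$ is the first edge to leave $S_i$, so it merges two components. There are thus at most $g-1$ such indices. On the other hand, $\mathcal T^*$ has exactly $g-1$ edges heavier than $\theta$. As this holds for every $\theta$, the sorted values $c(S_i)$ are dominated by the sorted weights of $\mathcal T^*$. ∎

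**Theorem 6.** *For every topology and partition, there is an $\epsilon$-differentially private protocol with $O(M\log n)$ rounds and error $O\big(n(M+n\log n)\log^2n/\epsilon\big)$.*

*Proof.* Let $J=\lceil\log_2n\rceil$, $\beta=\lceil20\ln n\rceil$, $N=J(M+13n\beta)$ and $\lambda=6N/\epsilon$. We grow a forest in Borůvka phases, each of which runs as follows.

1. Each component $C$ receives an arbitrary leaving edge $e$ as its *candidate*. The owner of $e$ publishes $\theta_C=w(e)+\lambda Y$.
2. The parties take turns, in a fresh uniformly random order. A party with no edge between components passes. Otherwise, it draws a pair $(C,e)$, where $e$ is one of its edges leaving $C$, with probability proportional to $\exp((\theta_C-w(e))/\lambda)$. It publishes the pair and a value $w(e)+\lambda Y$. If this value is at most $\theta_C-\beta\lambda$, it replaces $\theta_C$, the edge $e$ becomes the candidate of $C$, and the party draws again. Otherwise, its turn ends.
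3. For each component $C$ in order, its candidate is added to the forest if no edge added so far leaves $C$.

All noise variables are fresh. Every component is merged in each phase, so $J$ phases suffice. If more than $N$ values are to be published, we abort. In that case, all weights are published with Laplace noise of scale $2m/\epsilon$, and we return their MST.

*Privacy.* Each value, with the draw that precedes it, costs at most $3/\lambda$. The total cost is at most $3N/\lambda+\epsilon/2=\epsilon$.

*Accuracy without abort.* Implement the draws as in Theorem 1(3). Let $Z$ be the largest absolute value of the at most $N(2m+1)$ standard noise variables, drawn in advance. When a turn ends, the last pair drawn satisfies $w(e)-\theta_C>-\lambda(\beta+Z)$. Every pair $(C',e')$ of this party therefore satisfies
$$\theta_{C'}\le w(e')+\lambda(\beta+3Z). \tag{7}$$
The values $\theta_C$ never increase, so the final candidate of $C$ has weight at most $c(C)+\lambda(\beta+4Z)$. By Lemma 5, the excess weight is at most $n\lambda(\beta+4Z)$. By (1), its expectation is $O(n\lambda\log n)$, which is the announced bound.

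*Probability of aborting.* Suppose that $Z\le\beta$, and fix a component $C$. Let $x_p$ be the smallest weight among its initial candidate and the leaving edges of the first $p$ parties.

A value assigned to $\theta_C$ during turn $p$ is at least $x_p-\beta\lambda$. It is at most $x_{p-1}+4\beta\lambda$, by (7) and the initialization. It also exceeds the weight of this party's lightest edge leaving $C$ by at most $3\beta\lambda$. Hence it lies in $[x_p-\beta\lambda,\,x_p+4\beta\lambda]$. Successive values differ by at least $\beta\lambda$, so there are at most six updates for each distinct value of $x_p$.

The number of decreases of $x_p$ is at most the number $R$ of records of a random permutation of $M$ items. This is a sum of independent Bernoulli variables with means $1,1/2,\dots,1/M$, so $\mathbb E[2^R]=M+1$. If $R\le\beta$ for every component, the phase publishes at most $n+M+6n(\beta+1)\le M+13n\beta$ values.

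The protocol therefore aborts with probability at most $\mathbb P[Z>\beta]+nJ(M+1)2^{-\beta}=O(n^{-2})$. Its expected error after an abort is $O(nm\log n/\epsilon)$, which contributes only $O(n\log n/\epsilon)$. ∎

### 4.4 When both endpoints know an edge

In Example 1, a road might be monitored by both countries that it connects. We model this by taking one party per vertex, who knows the weights of all incident edges. The rest of Definition 2 is unchanged. This redundancy makes interaction almost useless.

The reason is an observation familiar from distributed MST algorithms [13]: among any $b$ edges at a vertex of a set $S$ with $|S|\le b$, at least one leaves $S$. Small components thus need short lists, which can be accurate. Large components need long and noisy lists, but there are few of them.

**Theorem 7.** *If each vertex knows the weights of its incident edges, then every topology admits*

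1. *a one-round $\epsilon$-differentially private protocol with error $O(n^2\log^3n/\epsilon)$;*
2. *for every $\delta>0$, a one-round $(\epsilon,\delta)$-differentially private protocol with error $O\big(n^{3/2}\sqrt{\log^3n\cdot\ln(3/\delta)}/\epsilon\big)$.*

*Proof.* Let $J=\lceil\log_2n\rceil$, $L=\ln(3/\delta)$ and $\beta=6\ln n$. For $0\le l\le J$, set respectively
$$\lambda_l=\frac{3(J+1)n2^l}{\epsilon}\qquad\text{or}\qquad\lambda_l=\frac{5\sqrt{(J+1)n2^lL}}{\epsilon}.$$
For each $l$, each vertex lists its $2^l$ lightest edges for the weights $w(e)+\lambda_l\ln\mathsf E_e$, or all its edges if it has fewer. It publishes each listed edge with a value $w(e)+\lambda_lY$. All noise variables are independent.

Let $\hat w(e)$ be the minimum, over all publications of $e$, of the published value plus $\beta\lambda_l$. It is finite, since every edge is listed for $l=J$. The output $\mathcal T$ is an MST for $\hat w$.

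*Privacy.* Level $l$ consists of at most $n2^l$ draws of cost $2/\lambda_l$, and as many values of cost $1/\lambda_l$. In the first case these costs sum to at most $\epsilon$. In the second case, Theorem 2 applies with $\rho\le\epsilon^2/(10L)$, which gives $\rho+2\sqrt{\rho L}\le\epsilon$.

*Accuracy.* Let $Z$ be the largest absolute value of the standard noise variables. By (1), $\mathbb P[Z>x]\le n^5e^{-x}$, and hence $\mathbb E(Z-\beta)_+\le1/n$.

Consider a non-empty set $S\ne V$ with $|S|\le2^l$. Let $e^*$ be a lightest edge leaving $S$, and $x$ its endpoint in $S$. The list of $x$ at level $l$ contains either $e^*$, or $2^l$ edges that are lighter than $e^*$ after perturbation. In the latter case one of them leaves $S$, since the graph is simple. In both cases, some edge $e$ leaving $S$ satisfies
$$\hat w(e)\le c(S)+\lambda_l(3Z+\beta).$$

Build a tree by repeatedly adding such an edge for a smallest component $S$. When $i$ components remain, one can use a level $l(i)$ with $2^{l(i)}\le2n/i$. By Lemma 5 and the optimality of $\mathcal T$ for $\hat w$,
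$$\hat w(\mathcal T)\le w(\mathcal T^*)+(3Z+\beta)\sum_{i=2}^n\lambda_{l(i)} .$$
The sum is $O(\lambda_0n\log n)$ in the first case, and $O(\lambda_0n)$ in the second. Finally, $w(\mathcal T)\le\hat w(\mathcal T)+n\lambda_J(Z-\beta)_+$ and $\lambda_J\le2n\lambda_0$. Taking expectations gives both bounds. ∎

*Remark 1.* It matters that both endpoints know the weight. Number the vertices of the complete graph, and give each edge to its smaller endpoint only. The first half of the vertices is then the set $H$ of a fan with $k,d=\Theta(n)$. For large $n$ and $\delta\le\epsilon/m$, Theorem 4 shows that one round forces an error $\Omega(n^2/\epsilon)$.

### 4.5 Comparison with the State of the Art

We first check that our upper and lower bounds meet, in the setting of Definition 2.

**Corollary 1.** *Let $n$ be larger than an absolute constant. Consider either*

- *(a) the worst case over topologies with $m$ edges and partitions among $M$ parties, where $2n\le m\le\binom n2$ and $2\le M\le m$; or*
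- *(b) any fixed connected $D$-regular topology with $D\ge240$, and one party per edge.*

*If $0<\delta\le\epsilon/m$, the optimal error with $r$ rounds is $\tilde\Theta(n^{3/2}\mu^{1/(2r)}/\epsilon)$, where $\mu=\min\{M,m/(n-1)\}$. If $\delta=0$ and the number of rounds is unrestricted, the optimal error is $\tilde\Theta(n(n+M)/\epsilon)$.*

*Proof.* When $r\ge\ln n$, one has $\mu^{1/(2r)}=O(1)$. The upper bounds thus follow from Theorem 3, run with $\min\{r,\lceil\ln n\rceil\}$ rounds, and from Theorem 6. For the same reason, the factor $\sqrt r$ in Theorem 4 costs at most $O(\sqrt{\ln n})$. It remains to exhibit the fans.

(a) Let $k=\lfloor n/2\rfloor$, and let $H$ be a path on the other vertices. For any integer $2\le d\le m/(n-1)$, one can join each leaf to $d$ vertices of $H$ while using at most $m$ edges in total. Add arbitrary edges to reach $m$.

For approximate privacy, take $d=\lfloor\mu\rfloor$, give $e_{j,i}$ to party $i$, and apply Theorem 4.

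For pure privacy with $M\ge n$, take $d=\max\{2,\lfloor M/(n-1)\rfloor\}$. Then $kd\le M$, so the fan edges can have distinct owners, and Theorem 5 gives $\Omega(nM/\epsilon)$. For $M<n$, take $d=2$ and use [9, Theorem 4.1]: if two spanning trees differ in $k$ edges, even a curator has error $\Omega(k^2/\epsilon)-O(k)$ under pure privacy.

(b) Sample each vertex with probability $1/10$. By Chernoff's bound, a vertex has fewer than $D/20$ sampled neighbors with probability at most $e^{-D/80}<1/20$. Adding these vertices to the sample, we find a set $H_0$ of size at most $3n/20$ in which every outside vertex has at least $D/20$ neighbors.

As long as a dominating set of a connected graph is not connected, two of its components can be merged by adding at most two vertices. Hence $H_0$ extends to a connected set $H$ of size at most $9n/20$. This gives a fan with $k\ge n/2$ and $d\ge D/20$, whose edges have distinct owners. Theorems 4 and 5 conclude. ∎

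Table 1 summarizes the comparison. The Gaussian method is the variant of Sealfon's method that publishes every weight with Gaussian noise.

**Table 1.** Worst-case errors, omitting logarithmic factors and a factor $1/\epsilon$. The two rows with $M$ parties are optimal under the assumptions of Corollary 1.

| Method | Weights held by | Privacy | Rounds | Error |
|---|---|---|---|---|
| PAMST [17] | a curator | pure | – | $n^2$ |
| Input perturbation [16] | a curator | approximate | – | $n^{3/2}$ |
| Laplace [18] | any parties | pure | 1 | $nm$ |
| Gaussian | any parties | approximate | 1 | $n\sqrt m$ |
| Theorem 3 | $M$ parties | approximate | $r$ | $n^{3/2}\mu^{1/(2r)}$ |
| Theorem 6 | $M$ parties | pure | $O(M\log n)$ | $n(n+M)$ |
| Theorem 7 | both endpoints | pure | 1 | $n^2$ |
| Theorem 7 | both endpoints | approximate | 1 | $n^{3/2}$ |

Consider the complete graph with one party per edge, $\epsilon=1$ and $\delta=n^{-3}$. Up to logarithmic factors, the optimal errors with one, two and three rounds are $n^2$, $n^{7/4}$ and $n^{5/3}$. By Theorems 3 and 4, coming within a polylogarithmic factor of a curator takes $\Theta(\log n/\log\log n)$ rounds.

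Under pure privacy, every protocol on the same instance has error $\Omega(n^3)$, and the Laplace method achieves $O(n^3\log n)$ in one round. The polynomial gain of PAMST thus cannot be reproduced by any amount of public interaction. It can be reproduced, up to logarithmic factors, when there are at most $n$ parties.

## 5 Application to Clustering

A private spanning tree is often an intermediate step toward a clustering [17]. In single-linkage clustering, two vertices $x\ne y$ are merged at the height
$$h_w(x,y)=\min_{\text{paths }P\text{ from }x\text{ to }y}\ \max_{e\in P}w(e).$$
These heights determine the whole dendrogram. A protocol that outputs estimates $\hat h$ has *clustering error* $\sup_w\mathbb E\max_{x\ne y}|\hat h(x,y)-h_w(x,y)|$. The same trade-off governs this problem.

**Theorem 8.** *For every topology, partition and $\delta>0$, there is an $r$-round $(\epsilon,\delta)$-differentially private protocol with clustering error $\tilde O(\sqrt n\,\mu^{1/(2r)}/\epsilon)$. Under the assumptions of Theorem 4, every such protocol has clustering error*
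$$\Omega\Big(\frac{\sqrt k}{\epsilon}\max\Big\{1,\frac{d^{1/(2r)}}{\sqrt r}\Big\}\Big).$$

*Proof.* Run Algorithm 1 with $\min\{r,\lceil\ln n\rceil\}$ rounds. It publishes the MST for $\tilde w$ and its noisy weights, which determine $h_{\tilde w}$. Moreover, $|h_{\tilde w}-h_w|\le\lambda\max_e|\ln\mathsf E_e|$. The upper bound follows from (1).

For the lower bound, we keep the two cases and the values of $\lambda$ from the proof of Theorem 4. Fix $x\in H$. For the weights used there, $h_w(j,x)=\min_iw(e_{j,i})$.

In Case 1, inequality (5) does not involve the output, so some leaf $j$ has $Q_j(\mathcal S_j)\ge1/2$. Let $B$ be the event $\hat h(j,x)>3\lambda/4$.

- Suppose that $Q_j(B)\le3/4$. In the experiment defining $Q_j$, one has $h_w(j,x)\ge\lambda$. The estimate is then wrong by at least $\lambda/4$ with probability at least $1/4$.
- Otherwise, $Q_j(B\cap\mathcal S_j)\ge1/4$. By Lemma 4, $B$ has probability at least $1/8$ given $\ell_j=r$. Under this condition, $h_w(j,x)\le\lambda/2$ except with probability $1/48$. The estimate is then wrong by at least $\lambda/4$ with probability at least $5/48$.

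In Case 2, keep a single edge $e_j$ per leaf, with a uniform weight in $[0,2\lambda]$. Lemma 3 gives a leaf with $\mathbb E|b_{e_j}|\le1/\sqrt8$. The numbers $\hat h(j,x)$ and $w(e_j)$ then lie on opposite sides of $\lambda$ with probability at least $(1-1/\sqrt8)/2>5/16$. Since $|w(e_j)-\lambda|<\lambda/4$ with probability $1/4$, the estimate is wrong by at least $\lambda/4$ with probability at least $1/16$.

In every case the clustering error is $\Omega(\lambda)$, as announced. ∎

For the instances of Corollary 1 and $0<\delta\le\epsilon/m$, the optimal clustering error with $r$ rounds is therefore $\tilde\Theta(\sqrt n\,\mu^{1/(2r)}/\epsilon)$.

## 6 Conclusion

We determined, up to logarithmic factors, the worst-case cost of computing a private spanning tree on a public board. Under approximate privacy with small $\delta$, an $r$-round protocol loses a factor $\mu^{1/(2r)}$ with respect to a curator. Under pure privacy and unrestricted interaction, it loses a factor $1+M/n$. Only logarithmic factors are lost, even in one round, when both endpoints of each edge know its weight.

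Several questions remain open. We have not closed the logarithmic gaps, nor determined the pure-privacy error for few parties and a bounded number of rounds. Lemmas 2 to 4 do not refer to spanning trees, and may help to find the corresponding trade-offs for matchings and shortest paths.
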